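# Estimating Unbounded Density Ratios: A Short Proof by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yu and Huang proved that deep ReLU networks fitted by least squares estimate a locally Hölder density ratio at the standard nonparametric rate, up to logarithmic factors, even when its domain and range are unbounded. We give a short proof of this theorem. If the loss is centered at the clipped ratio, its second moment is bounded by a multiple of its mean, whatever the tails of the ratio. One elementary exchange argument then gives an oracle inequality with no tail condition. The same proof covers the logistic loss. For both losses we obtain the original source and target bounds, for the same estimators and under the same assumptions, with equal or smaller logarithmic factors.

## 1. Introduction

A density ratio converts expectations under one distribution into expectations under another. Its estimation is therefore a basic step in covariate shift adaptation, change-point detection and two-sample comparison [12].

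Let $X^s$ and $X^t$ be random vectors in $\mathbb R^d$ with laws $P$ (the source) and $Q$ (the target). Suppose that $Q\ll P$, and let $r_0=dQ/dP$. We wish to estimate $r_0$ from $n$ observations of each law. Unbounded ratios arise in the simplest models, for instance when the shape parameter of a gamma law is increased.

The main theorem of Xu, Yu and Huang [16, Theorem 3.1] treats a ratio that is locally Hölder of order $\beta$, with $r_0(X^s)$ and $\|X^s\|_\infty$ sub-exponential. It bounds the squared error of a least squares network estimator by $n^{-2\beta/(d+2\beta)}$ times a power of $\log n$, in both domains. Their Theorem 3.3 is the analogue for the logistic loss. The proof truncates the loss according to the size of $r_0$ and estimates the remainders. It then applies an extension of the deviation inequality in [7, Theorem 11.4], whose proof takes ten steps and two symmetrizations. Finally, it bounds covering numbers through the pseudo-dimension and integrates a tail probability. The two losses are analyzed separately.

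Related results concern other settings. Feng et al. [5] and Wang, Xing and Xu [15] use moment conditions and assume that the truncated ratio is Hölder on the unit cube. Zheng et al. [17] study Bregman network estimators, with extensions to unbounded supports and ratios. Kernel and tree estimators are studied in [10, 11]. We know of no other proof of the theorem of [16] as stated.

Standard routes to fast rates, including offset Rademacher complexity [4, 9], need the fluctuations of the excess loss to be controlled by its mean, as in the Bernstein condition [3]. Unboundedness obstructs this step. For least squares the mean is $\int(f-r_0)^2\,dP$, whereas the second moment involves $\int r_0(f-r_0)^2\,dP$.

The obstruction disappears when the loss is centered at the ratio clipped to the range of the networks. The closest precedent is due to Wang and Goel [14, Section 3]. They use this centering for least squares, show that the excess risk dominates the squared $L^2(P)$ distance to the clipped ratio, and derive a squared error bound of order $n^{-1/2}$. Our observation is that the excess risk also controls the squared $L^2(Q)$ distance, and this gives the Bernstein condition with no remainder.

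This paper thus makes two simplifications. First, the stochastic analysis needs no truncation remainders or tail assumptions, and it treats both losses at once. Second, the deviation inequality is replaced by a short lemma based on $\cosh z\le e^{z^2/2}$. We import only two deterministic facts about ReLU networks, from papers on which [16] also relies.

Several ingredients are borrowed. The short lemma adapts the sample exchange of Vapnik and Chervonenkis [13] and the quadratic offset of Liang, Rakhlin and Sridharan [9]; a closely related argument under a Bernstein condition appears in [6]. Counting rounded functions by sign patterns is the device behind [1, Theorem 12.2]. The restriction to a cube of logarithmic radius, and the passage from source to target, follow [16].

Section 2 fixes notation. Section 3 states the error bounds, and Section 4 states the oracle inequality behind them. Section 5 concludes. All proofs are in the Appendix.

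## 2. Preliminaries

The data $Z_i=(X_i^s,X_i^t)$, $1\le i\le n$, are independent copies of $(X^s,X^t)$. Their common law is $\mu$ and their empirical measure is $\mu_n$. We write $Ph=\int h\,dP$, and similarly for other measures. The risks of an estimator $\hat r$ are
$$
\mathcal R^s(\hat r)=\mathbb E\,P(\hat r-r_0)^2,\qquad \mathcal R^t(\hat r)=\mathbb E\,Q(\hat r-r_0)^2 .
$$
A random variable $\xi$ is sub-exponential if $\mathbb Ee^{\varsigma|\xi|}<\infty$ for some $\varsigma>0$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$.

### 2.1. Bregman losses

Let $0\le a<b$, and let $\varphi\in C^2[a,b]$ satisfy $\varphi''>0$. For $f:\mathbb R^d\to[a,b]$, the loss associated with the Bregman divergence of $\varphi$ is
$$
\ell_f(x,y)=f(x)\varphi'(f(x))-\varphi(f(x))-\varphi'(f(y)).
$$
Given a class $\mathcal F$ of measurable functions with values in $[a,b]$, the estimator is
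$$
\hat r\in\operatorname*{argmin}_{f\in\mathcal F}\ \mu_n\ell_f .
$$
As usual, a minimizer is taken to exist and to be jointly measurable in the data and the argument.

Our bounds depend on $\varphi$ only through
$$
\gamma=\max_{[a,b]}\varphi''\Big/\min_{[a,b]}\varphi''.
$$
The two cases of interest are as follows.

- **Least squares.** If $\varphi(z)=(z-1)^2$, then $\ell_f(x,y)=f(x)^2-2f(y)+1$ and $\gamma=1$.
- **Logistic regression.** If $\varphi(z)=z\log z-(z+1)\log(z+1)$, then $\ell_f(x,y)=\log(1+f(x))+\log(1+1/f(y))$. Here $\varphi''(z)=1/\{z(z+1)\}$, so $\gamma=b^3$ when $a=1/b$.

### 2.2. Local Hölder class

Write $\beta=k+\theta$, where $k\ge0$ is an integer and $\theta\in(0,1]$. The class $\mathcal H^\beta([0,1]^d,B)$ consists of the functions whose partial derivatives of order at most $k$ are bounded by $B$, and whose derivatives of order $k$ are $\theta$-Hölder with constant $B$ in the Euclidean norm.

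Following [16], we write $h\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$ if $x\mapsto h(2ux-u1_d)$ belongs to $\mathcal H^\beta([0,1]^d,B_u)$ for every $u>0$. Here $1_d=(1,\dots,1)^\top$.

### 2.3. Neural networks

Let $\mathcal F_{\rm NN}$ consist of the functions $\mathbb R^d\to[a,b]$ computed by ReLU multilayer perceptrons with at most $L$ hidden layers, each of width at most $M$. The bounds $a,b$ are called $\underline\delta,\bar\delta$ in [16]. After padding with zero units and identity layers, all these networks share one architecture with $O(M^2L)$ parameters. The clipping map
$$
T_{a,b}(z)=(z\vee a)\wedge b=a+\operatorname{relu}\{b-a-\operatorname{relu}(b-z)\}
$$
costs two additional layers.

We use the following two published facts.

**(N1) Approximation** (Jiao et al. [8, Corollary 3.1], with their $N=1$). There are constants $M_0,C_0$, depending only on $d$ and $\beta$, with the following property. For every $h\in\mathcal H^\beta([0,1]^d,B)$ and every integer $J\ge2$, some ReLU network of width at most $M_0$ and depth at most $C_0J\log J$ is within $C_0BJ^{-2\beta/d}$ of $h$, uniformly on $[0,1]^d$.

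**(N2) Sign patterns** (Bartlett et al. [2], main upper bound, Theorem 6 of the arXiv version). Fix a feedforward ReLU architecture with $W$ parameters, $D$ layers and a linear output unit. Connections may skip layers. On any $\nu\ge DW$ inputs, the indicator that the output is positive takes at most $(4e\nu D)^{DW}$ patterns as the parameters vary.

## 3. Density ratio estimation: error bounds

Let $\hat r_{\rm LS}$ and $\hat r_{\rm LR}$ be the estimators over $\mathcal F_{\rm NN}$ for the two losses. Fix $\kappa\in(0,1]$ and take
$$
L\asymp n^{d/(2d+4\beta)}\log n,\qquad M_0\le M=O(1),\qquad b=(\log n)^{1+\kappa}. \tag{1}
$$
These are the choices of [16]. The depth and width are written there with $\mathcal O(\cdot)$, which in their proof means an exact order and a sufficiently large constant. Put $\rho_n=n^{-2\beta/(d+2\beta)}$.

### 3.1. The least squares estimator

**Theorem 3.1.** *Suppose that*

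*(i) $r_0\in\mathcal H^\beta_{\rm Loc}(\mathbb R^d,B_u)$, where $\beta>0$ and $B_u\le c(u^m+1)$ with $c>0$ and $m\ge0$;*

*(ii) $r_0(X^s)$ and $\|X^s\|_\infty$ are sub-exponential.*

*With the choices (1) and $a=0$, for all $n\ge2$,*
$$
\mathcal R^s(\hat r_{\rm LS})\lesssim\rho_n(\log n)^{(5+2\kappa)\vee(2m)},\qquad
\mathcal R^t(\hat r_{\rm LS})\lesssim\rho_n(\log n)^{\{(5+2\kappa)\vee(2m)\}+1}.
$$

This implies Theorem 3.1 of [16], which has $8+4\kappa$ in place of $5+2\kappa$.

### 3.2. The logistic regression estimator

**Theorem 3.2.** *In addition to (i) and (ii), suppose that*

*(iii) $r_0(X^s)>0$ almost surely, and $1/r_0(X^s)$ is sub-exponential.*

*With the choices (1) and $a=1/b$, for all $n\ge3$,*
$$
\mathcal R^s(\hat r_{\rm LR})\lesssim\rho_n(\log n)^{(8+5\kappa)\vee(2m+3+3\kappa)},\qquad
\mathcal R^t(\hat r_{\rm LR})\lesssim\rho_n(\log n)^{\{(8+5\kappa)\vee(2m+3+3\kappa)\}+1}.
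$$

This implies Theorem 3.3 of [16], which has $11+7\kappa$ in place of $8+5\kappa$. The positivity in (iii) is the standing assumption of their Section 3.2. The bounds in Theorem 3.2 are exactly $\gamma=b^3$ times those in Theorem 3.1.

## 4. Error control without tail conditions

Both theorems follow from one inequality. Consider the grid $z_j=a+j(b-a)/n$, $0\le j\le n$, and let $[f](x)$ be the smallest grid point that is at least $f(x)$. Let $N$ be the largest number of distinct restrictions of $\{[f]:f\in\mathcal F\}$ to $4n$ points of $\mathbb R^d$.

**Theorem 4.1.** *In the setting of Section 2.1, let $b\ge1$. For every pair $Q\ll P$ and every $n\ge1$,*
$$
\mathcal R^s(\hat r)\le2\gamma\left\{\inf_{f\in\mathcal F}P(f-r_0)^2+\frac{b^2(256\log N+6)}{n}\right\}.
$$

The stochastic term does not involve $r_0$. A term with the same quadratic dependence on the range was obtained for bounded ratios and least squares in [15, Theorem 1].

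The reason no bound on $r_0$ is needed is that the clipped ratio $\bar r=T_{a,b}(r_0)$ satisfies
$$
(b\vee r_0)\,|z-\bar r|\le b\,|z-r_0|\qquad\text{for all }z\in[a,b]. \tag{2}
$$
Where $r_0\le b$, this holds because $\bar r$ lies between $z$ and $r_0$. Where $r_0>b$, it reads $r_0(b-z)\le b(r_0-z)$, which is $bz\le r_0z$. So wherever a large ratio inflates the second moment of the excess loss, it inflates the mean at least in proportion.

## 5. Conclusion

The stochastic error of a Bregman density ratio estimator can be bounded using only the curvature of the loss and the range and size of the fitted class. The tails of the ratio matter only for approximation and for passing to the target domain, and one Cauchy–Schwarz bound serves both purposes. We do not claim that the resulting logarithmic exponents are optimal.

## Appendix A. Auxiliary lemmas

### A.1. Centering at the clipped ratio

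For a measurable $f:\mathbb R^d\to[a,b]$, put
$$
g_f=\ell_f-\ell_{\bar r},\qquad \Delta(f)=P\{(f-r_0)^2-(\bar r-r_0)^2\}.
$$

**Lemma A.1.** *If $b\ge1$ and $1/\gamma\le\varphi''\le1$ on $[a,b]$, then*
$$
\Delta(f)/\gamma\le2\mu g_f\le\Delta(f),\qquad \mu g_f^2\le8b^2\,\mu g_f .
$$

*Proof.* Since $(z\varphi'-\varphi)'=z\varphi''$, we have $g_f(x,y)=U(x)-V(y)$, where
$$
U=\int_{\bar r}^{f}z\varphi''(z)\,dz,\qquad V=\int_{\bar r}^{f}\varphi''(z)\,dz. \tag{3}
$$
Let $I=I(x)$ be the interval with endpoints $\bar r(x)$ and $f(x)$. As $\bar r$ lies between $r_0$ and $f$,
$$
\mu g_f=P(U-r_0V)=P\int_I|z-r_0|\,\varphi''(z)\,dz .
$$
With $1$ in place of $\varphi''$, the right side equals $\Delta(f)/2$. This proves the first claim.

For the second claim, note that $|U|\le b|V|$ and
$$
V^2=2\int_I|\varphi'(z)-\varphi'(\bar r)|\,\varphi''(z)\,dz\le2\int_I|z-\bar r|\,\varphi''(z)\,dz .
$$
Using $b^2+r_0\le2b(b\vee r_0)$ and then (2), we get
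$$
\mu g_f^2\le2P\{(b^2+r_0)V^2\}\le8b\,P\int_I(b\vee r_0)|z-\bar r|\,\varphi''(z)\,dz\le8b^2\mu g_f.\qquad\square
$$

### A.2. An exchange inequality

**Lemma A.2.** *Let $\mathcal G$ be a class of measurable functions with $|g|\le K$ that has at most $N$ distinct restrictions to any $2n$ points. If $\hat g\in\mathcal G$ is selected measurably from $Z_1,\dots,Z_n$, then*
$$
\mathbb E\left(\mu\hat g-\mu_n\hat g-\frac{\mu\hat g^2}{K}\right)\le\frac{8K\log N}{n}.
$$

*Proof.* By scaling, assume $K=1/8$. For $|v|,|w|\le1/8$,
$$
\frac{e^{w-v-8w^2}+e^{v-w-8v^2}}2=e^{-4(v^2+w^2)}\cosh\{(w-v)(1-4v-4w)\}\le1. \tag{4}
$$
Indeed, $|1-4v-4w|\le2$ and $\cosh z\le e^{z^2/2}$, so the hyperbolic cosine is at most $e^{2(w-v)^2}\le e^{4(v^2+w^2)}$.

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put
$$
S=\sum_{i=1}^n\{\hat g(Z_i')-\hat g(Z_i)-8\hat g(Z_i')^2\}.
$$
We must show that $\mathbb ES\le\log N$. For $\sigma\subset\{1,\dots,n\}$, let $S_\sigma$ be the value of $S$ after exchanging $Z_i$ with $Z_i'$ for each $i\in\sigma$ and selecting $\hat g$ anew. Every $S_\sigma$ has the law of $S$.

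Fix the $2n$ points. There are at most $N$ distinct vectors $(v_i,w_i)_{i\le n}=(g(Z_i),g(Z_i'))_{i\le n}$ with $g\in\mathcal G$. For each $\sigma$, the selected function gives one of them. Bounding its term by the sum over all these vectors, and then averaging over $\sigma$, we find from (4) that
$$
2^{-n}\sum_\sigma e^{S_\sigma}\le\sum_{(v,w)}\ \prod_{i=1}^n\frac{e^{w_i-v_i-8w_i^2}+e^{v_i-w_i-8v_i^2}}2\le N.
$$
Hence $\mathbb Ee^S\le N$, and Jensen's inequality gives $\mathbb ES\le\log N$. $\square$

## Appendix B. Proofs of main results

### B.1. Proof of Theorem 4.1

We may assume $Pr_0^2<\infty$, since otherwise the bound is infinite. Multiplying $\varphi$ by a positive constant changes neither $\hat r$ nor $\gamma$, so we may also assume $1/\gamma\le\varphi''\le1$. By (3),
$$
|g_f|\le2b^2,\qquad |g_{[f]}-g_f|\le2b^2/n. \tag{5}
$$

The values of $g_{[f]}$ at $2n$ pairs are determined by those of $[f]$ at $4n$ points. We can therefore apply Lemma A.2 to $\mathcal G=\{g_{[f]}:f\in\mathcal F\}$ and $\hat g=g_{[\hat r]}$, with $K=16b^2$. Lemma A.1 gives $\mu\hat g^2/K\le\mu\hat g/2$, so
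$$
\mathbb E\mu\hat g\le2\,\mathbb E\mu_n\hat g+\frac{256b^2\log N}{n}.
$$
Put $\varepsilon=b^2(256\log N+6)/n$, and fix $f\in\mathcal F$. By (5) and the defining property $\mu_ng_{\hat r}\le\mu_ng_f$,
$$
\mathbb E\mu g_{\hat r}\le2\,\mathbb E\mu_ng_{\hat r}+\varepsilon\le2\mu g_f+\varepsilon .
$$
Lemma A.1 turns this into $\mathbb E\Delta(\hat r)\le2\gamma\{\Delta(f)+\varepsilon\}$. Add $P(\bar r-r_0)^2$ to the left side and $2\gamma P(\bar r-r_0)^2$ to the right side, and take the infimum over $f$. $\square$

### B.2. Proof of Theorems 3.1 and 3.2

Both risks are at most $(P+Q)(b+r_0)^2<\infty$. Finitely many values of $n$ can thus be absorbed in the constants, and we take $n$ large.

*Tails.* Let $\xi(x)=\|x\|_\infty\vee r_0(x)$ for least squares, and $\xi(x)=\|x\|_\infty\vee r_0(x)\vee r_0(x)^{-1}$ for the logistic loss. Choose $\varsigma>0$ with $Pe^{\varsigma\xi}<\infty$, and set
$$
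u=2\varsigma^{-1}\log n,\qquad G=\{\xi\le u\}.
$$
Markov's inequality gives $P(G^c)\lesssim n^{-2}$. For large $n$ we have $b\ge u\ge1$, so $a\le r_0\le b$ on $G$. Every $f$ with values in $[a,b]$ satisfies $|f-r_0|\le b(1+r_0)$. By the Cauchy–Schwarz inequality, uniformly in such $f$,
$$
(P+Q)\{(f-r_0)^2\mathbf 1_{G^c}\}\le b^2\{P(1+r_0)^6\}^{1/2}P(G^c)^{1/2}\lesssim b^2/n. \tag{6}
$$

*Approximation.* By (1), there is an integer $J\asymp n^{d/(2d+4\beta)}$ with $C_0J\log J+2\le L$. Apply (N1) to $x\mapsto r_0(2ux-u1_d)$, absorb the affine change of variable into the first layer, and append $T_{a,b}$. Clipping does not increase the error on $G$. We obtain $f^*\in\mathcal F_{\rm NN}$ with $|f^*-r_0|\le C_0B_uJ^{-2\beta/d}$ on $G$. With (6), this gives
$$
P(f^*-r_0)^2\lesssim\rho_n(\log n)^{2m}+b^2/n .
$$

*Counting.* The values of $[f]$ at $x_1,\dots,x_{4n}$ are determined by the $4n^2$ indicators $\mathbf 1\{f(x_i)-z_j>0\}$, $0\le j<n$. The maps $(x,z)\mapsto f(x)-z$ are computed by one architecture with $D=L+1$ layers and $W=O(L)$ parameters. Since $DW=O(L^2)=o(n^2)$, fact (N2) applies with $\nu=4n^2$ and gives
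$$
\log N\lesssim L^2\log n\lesssim n\rho_n(\log n)^3 .
$$

*Conclusion.* Theorem 4.1 now yields
$$
\mathcal R^s(\hat r)\lesssim\gamma\rho_n\{(\log n)^{2m}+b^2(\log n)^3\}.
$$
Since $dQ/dP\le u$ on $G$, the bound (6) also yields
$$
\mathcal R^t(\hat r)\le u\,\mathcal R^s(\hat r)+O(b^2/n).
$$
Substitute $b=(\log n)^{1+\kappa}$. Taking $\gamma=1$ proves Theorem 3.1, and taking $\gamma=b^3$ proves Theorem 3.2. $\square$

**Remark.** The proof in [16] uses Theorem 3.3 of [8] instead of its corollary (N1). That version has a width smaller by the constant factor $3^d$, and its error bound holds outside a set of arbitrarily small Lebesgue measure. Our proof covers this width too when $P$ has a density, as [16] assumes. Choose the exceptional set to have $P$-measure at most $n^{-2}$ after rescaling, and remove it from $G$.

## References

[1] Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

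[2] Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20(63). arXiv:1703.02930.

[3] Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization. *Probab. Theory Related Fields* 135, 311–334.

[4] Duan, C., Jiao, Y., Kang, L., Lu, X. and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. *International Conference on Machine Learning*.

[5] Feng, X., He, X., Jiao, Y., Kang, L. and Wang, C. (2024). Deep nonparametric quantile regression under covariate shift. *J. Mach. Learn. Res.* 25(385).

[6] Grünwald, P., Steinke, T. and Zakynthinou, L. (2021). PAC-Bayes, MAC-Bayes and conditional mutual information: fast rate bounds that handle general VC classes. *Conference on Learning Theory*. arXiv:2106.09683.

[7] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

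[8] Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.* 51, 691–716. arXiv:2104.06708.

[9] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*.

[10] Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.

[11] Liu, R.-R. and Guo, Z.-C. (2026). Hellinger decision trees for density ratio estimation: finite-sample guarantees. arXiv:2611.25936.

[12] Sugiyama, M., Suzuki, T. and Kanamori, T. (2012). *Density Ratio Estimation in Machine Learning*. Cambridge University Press.

[13] Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 264–280.

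[14] Wang, J. and Goel, S. (2026). Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072.

[15] Wang, Y., Xing, X. and Xu, W. (2026). Deep regression for repeated measurements under covariate shift. arXiv:2605.24854.

[16] Xu, S., Yu, Z. and Huang, J. (2025). Estimating unbounded density ratios: applications in error control under covariate shift. arXiv:2504.01031.

[17] Zheng, S., Shen, G., Lin, Y. and Huang, J. (2026). Error analysis for deep ReLU feedforward density-ratio estimation with Bregman divergence. *J. Mach. Learn. Res.* 27(15), 1–60.
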